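\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,natbib}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\begin{document}

\title{Fractional signature: an elementary proof of the expansion for linear Caputo equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Corcuera and Jiménez showed that the fractional signature of a path determines the solutions of the linear Caputo equations that it controls. Their argument rests on a fractional Picard theorem. We give a short, self-contained proof in which one use of the inequality of arithmetic and geometric means replaces that theorem. The proof needs no fixed point theorem, weighted norm or special function identity, and it assumes no regularity of the solution. The Picard theorem follows as a consequence.\\

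\noindent\textbf{MS-Classification 2020:} 60L10, 26A33, 34A08
\end{abstract}

\section{Introduction}
The iterated integrals of a path, known together as its signature, determine the solution of every linear differential equation controlled by the path. They were studied by \citet{chen} and are the starting point of the rough path theory of \citet{lyons}. Replacing each integration by a Riemann-Liouville one, \citet{cj} obtained the fractional signature. Their main result (Theorem 2 there) states that it plays the same role for linear Caputo equations.

Similar expansions occur elsewhere. For linear fractional systems they are called generalised Peano-Baker series (see \citet{eckert}, and \citet{mo}, where uniform convergence is taken as a hypothesis). Iterated integrals with more general kernels form the Volterra signature of \citet{ht}, and \citet{hhpt} expand the solutions of linear Volterra equations in it, under a condition on its radius of convergence.

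The algebra behind the result is immediate, and the real work is to show that the Picard iterates converge to the solution. \citet{cj} quote a Picard theorem for this step, and we know of three standard ways to supply it. The first computes the iterated kernels by induction with the beta-gamma identity, and then uses the growth of the gamma function (\citet{df}; \citet[Lemma 7.1.1]{henry}). The second introduces an exponentially weighted norm, adjusts the weight to the equation and applies the contraction principle (\citet{bielecki}; see \citet{bourdin} for fractional systems). The third removes the singularity by Hölder's inequality and then falls back on the estimates for bounded kernels (\citet{medved}).

Here we use instead the fact that $n$ positive numbers with sum at most $\sigma$ have product at most $(\sigma/n)^{n}$. Applied to the gaps between consecutive integration times, it gives the required estimate in one line. We have not seen it used for this purpose, although so elementary a bound may have been noticed before. The surrounding device, substituting the equation into itself and estimating the remainder, is classical and appears for instance in Henry's lemma.

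We first fix the notation. A multi-index of length $|I|=k\geq 0$ is a sequence $I=(i_{1},\dots,i_{k})$ of elements of $\{1,\dots,d\}$, and $Ii$ stands for $(i_{1},\dots,i_{k},i)$. Throughout, $a<b$ and integrals are taken in the Lebesgue sense. The next two notions are those of \citet{cj}.

\begin{defi}[Fractional signature]
	For a $C^{1}$-path $X:[a,b]\longrightarrow\mathbb{R}^{d}$ and $\alpha>0$, the fractional signature $S^{\alpha}(X)_{a,t}$ is the family of numbers $S_{t}^{I}=S^{\alpha}(X)_{a,t}^{I}$ given by
	\begin{equation}\label{eq:sig}
		S_{t}^{\emptyset}\coloneqq 1,\qquad
		S_{t}^{Ii}\coloneqq\frac{1}{\Gamma(\alpha)}\int_{a}^{t}(t-s)^{\alpha-1}S_{s}^{I}\,\dot{X}_{s}^{i}\,ds.
	\end{equation}
\end{defi}

As $\dot{X}$ is bounded and the kernel is integrable, each $S^{I}$ is a bounded measurable function on $[a,b]$.

\begin{defi}[Solution and Picard iterates]
	Given also a linear map $V:\mathbb{R}^{e}\longrightarrow\mathbb{L}(\mathbb{R}^{d},\mathbb{R}^{e})$ and $y\in\mathbb{R}^{e}$, write
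	\begin{equation}\label{eq:T}
		(Tu)_{t}\coloneqq\frac{1}{\Gamma(\alpha)}\int_{a}^{t}(t-s)^{\alpha-1}V(u_{s})\dot{X}_{s}\,ds
		=\frac{1}{\Gamma(\alpha)}\int_{0}^{t-a}r^{\alpha-1}V(u_{t-r})\dot{X}_{t-r}\,dr.
	\end{equation}
	A function $Y:[a,b]\longrightarrow\mathbb{R}^{e}$ solves the problem ${}^{c}D^{\alpha}Y=V(Y)\dot{X}$, $Y_{a}=y$ if, for every $t\in[a,b]$, the integral $(TY)_{t}$ exists and $Y_{t}=y+(TY)_{t}$. The Picard iterates are $Y^{0}=y$ and $Y^{n}=y+TY^{n-1}$.
\end{defi}

\section{Expansion in the fractional signature}
We begin with the estimate on which the proof rests. For $n\geq 1$ and $\sigma\geq 0$, put
\[
	\Delta_{n}(\sigma)\coloneqq\{r\in(0,\infty)^{n}: r_{1}+\dots+r_{n}\leq\sigma\},\qquad
	m_{n}(\sigma)\coloneqq\int_{\Delta_{n}(\sigma)}(r_{1}\cdots r_{n})^{\alpha-1}\,dr.
\]

\begin{prop}[Product of the gaps]\label{prop:gaps}
	For every $\alpha>0$ we have $m_{n}(\sigma)\leq\left(\dfrac{2\sigma^{\alpha}}{\alpha\,n^{\alpha/2}}\right)^{n}$.
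\end{prop}
\begin{proof}
	On $\Delta_{n}(\sigma)$, the inequality of arithmetic and geometric means gives $r_{1}\cdots r_{n}\leq(\sigma/n)^{n}$. We use this on the factor $(r_{1}\cdots r_{n})^{\alpha/2}$ and integrate what is left over the whole cube $(0,\sigma]^{n}$:
	\[
		m_{n}(\sigma)\leq\left(\frac{\sigma}{n}\right)^{n\alpha/2}\left(\int_{0}^{\sigma}r^{\alpha/2-1}\,dr\right)^{n}
		=\left(\frac{2\sigma^{\alpha}}{\alpha\,n^{\alpha/2}}\right)^{n}.\qedhere
	\]
\end{proof}

We can now prove the theorem of \citet{cj}, with its coefficients made explicit. Let $V_{i}$ be the $e\times e$ matrix such that $V_{i}x$ is the $i$-th column of $V(x)$, so that $V(x)\dot{X}_{s}=\sum_{i}\dot{X}_{s}^{i}V_{i}x$. For $I=(i_{1},\dots,i_{k})$ set $V_{I}=V_{i_{k}}\cdots V_{i_{1}}$, with $V_{\emptyset}$ the identity.

\begin{teo}\label{teo:main}
	Suppose that $0<\alpha\leq 1$, that $X:[a,b]\longrightarrow\mathbb{R}^{d}$ is $C^{1}$, that $V:\mathbb{R}^{e}\longrightarrow\mathbb{L}(\mathbb{R}^{d},\mathbb{R}^{e})$ is linear and that $y\in\mathbb{R}^{e}$. Let $Y$ be any solution of ${}^{c}D^{\alpha}Y=V(Y)\dot{X}$, $Y_{a}=y$. Then, for all $n\geq 0$ and $t\in[a,b]$,
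	\begin{equation}\label{eq:exp}
		Y_{t}^{n}=\sum_{|I|\leq n}S^{\alpha}(X)_{a,t}^{I}\,V_{I}y,
	\end{equation}
	where the coefficients $V_{I}y$ depend only on $V$ and $y$. Moreover, $Y^{n}\to Y$ uniformly on $[a,b]$. Hence $V$, $y$ and $S^{\alpha}(X)_{a,t}$ determine $Y_{t}$.
\end{teo}
\begin{proof}
	The iterates: by \eqref{eq:sig} and \eqref{eq:T} we have $T(S^{I}V_{I}y)=\sum_{i}S^{Ii}V_{Ii}y$. Every non-empty multi-index is of the form $Ii$ in exactly one way, so $u\mapsto y+Tu$ sends the sum in \eqref{eq:exp} for $n$ to the sum for $n+1$. The sum for $n=0$ is $y$, and \eqref{eq:exp} follows.

	The remainder: since $Y-Y^{0}=TY$ and $Y-Y^{n}=T(Y-Y^{n-1})$, we have $Y-Y^{n-1}=T^{n}Y$ for $n\geq 1$. Put $g(s)=|V(Y_{s})\dot{X}_{s}|$, and take $M\geq 1$ with $|V(x)\dot{X}_{s}|\leq M|x|$ for all $x$ and $s$. Using the last integral of \eqref{eq:T} $n$ times,
	\begin{equation}\label{eq:rem}
		|(T^{n}Y)_{t}|\leq\frac{M^{n-1}}{\Gamma(\alpha)^{n}}\int_{\Delta_{n}(t-a)}(r_{1}\cdots r_{n})^{\alpha-1}\,g(t-r_{1}-\dots-r_{n})\,dr.
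	\end{equation}
	Let $L=b-a$ and $C=2ML^{\alpha}/(\alpha\Gamma(\alpha))$. If $Y$ is bounded, then $g\leq M\sup|Y|$ and Proposition \ref{prop:gaps} gives
	\begin{equation}\label{eq:bounded}
		\sup|T^{n}Y|\leq\left(\frac{C}{n^{\alpha/2}}\right)^{n}\sup|Y|\longrightarrow 0.
	\end{equation}
	This proves the theorem for bounded solutions, and in particular for continuous ones.

	Arbitrary solutions: $g$ is in any case integrable, because $(TY)_{b}$ exists and $(b-s)^{\alpha-1}\geq L^{\alpha-1}$. Under the measure $(r_{1}\cdots r_{n})^{\alpha-1}dr$, the sum $r_{1}+\dots+r_{n}$ has distribution function $m_{n}$, and $m_{n}(\sigma)=\sigma^{n\alpha}m_{n}(1)$ by scaling. For $n\alpha\geq 1$ the density $m_{n}'$ is therefore non-decreasing, and the integral in \eqref{eq:rem} equals
	\[
		\int_{0}^{t-a}g(t-\sigma)\,m_{n}'(\sigma)\,d\sigma\leq m_{n}'(L)\int_{a}^{b}g=\frac{n\alpha}{L}\,m_{n}(L)\int_{a}^{b}g.
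	\]
	By Proposition \ref{prop:gaps}, $\sup|T^{n}Y|\leq\frac{n\alpha}{L}\,(C/n^{\alpha/2})^{n}\int_{a}^{b}g$, which again tends to $0$.
\end{proof}

The number $\Gamma(\alpha)$ enters this proof only as a positive constant, and the only integral evaluated is that of a power of $r$. Since the iterates are compared directly with $Y$, we need neither a complete function space nor a separate uniqueness argument. The path was used only through the boundedness and measurability of $\dot{X}$, so the proof covers piecewise $C^{1}$-paths as well.

\section{Application to Picard's theorem}
In Theorem \ref{teo:main}, as in the original statement, the solution is given. The same estimate also shows that it exists, so the result that \citet{cj} take as an input (Theorem 1 there) becomes a corollary.

\begin{prop}[Picard's theorem in the linear case]
	If $0<\alpha\leq 1$, $y\in\mathbb{R}^{e}$ and $A:[a,b]\longrightarrow\mathbb{L}(\mathbb{R}^{e},\mathbb{R}^{e})$ is continuous, then the problem ${}^{c}D^{\alpha}Y=A(t)Y$, $Y_{a}=y$ has exactly one solution on $[a,b]$, and the Picard iterates converge to it uniformly.
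\end{prop}
\begin{proof}
	Identify the $e\times e$ matrices with $\mathbb{R}^{d}$, where $d=e^{2}$, and take $X_{t}=\int_{a}^{t}A(s)\,ds$ and $V(x)B=Bx$. Then $V(x)\dot{X}_{t}=A(t)x$. By Theorem \ref{teo:main} every solution is the uniform limit of the iterates, so only existence is left.

	The derivation of \eqref{eq:bounded} applies to any bounded measurable function in place of $Y$. Thus the differences $Y^{n}-Y^{n-1}=T^{n}y$ are bounded by the summable sequence $(C/n^{\alpha/2})^{n}|y|$, and $Y^{n}$ converges uniformly to a bounded measurable function $Z$. The case $n=1$ of the same bound gives $\sup|TY^{n}-TZ|\leq C\sup|Y^{n}-Z|$. Letting $n\to\infty$ in $Y^{n+1}=y+TY^{n}$, we obtain $Z=y+TZ$.
\end{proof}

\section{Conclusions}
The expansion in the fractional signature converges because many time gaps inside a fixed interval must have a very small product. The shortcut costs something only in the rate of convergence, about which the original theorem makes no claim. Up to geometric factors, Proposition \ref{prop:gaps} gives $n^{-n\alpha/2}$, whereas the exact value of $m_{n}$ gives $n^{-n\alpha}$. If a better rate is wanted, the same line applied to the factor $(r_{1}\cdots r_{n})^{\theta}$ yields $m_{n}(\sigma)\leq\left(\sigma^{\alpha}/((\alpha-\theta)n^{\theta})\right)^{n}$ for every $0<\theta<\alpha$.

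\end{document}
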